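\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem*{theorem*}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Lrn}{\mathsf{L}}
\newcommand{\Risk}{\mathrm{Risk}}
\newcommand{\Enc}{\mathrm{Enc}}
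\newcommand{\poly}{\mathrm{poly}}
\newcommand{\negl}{\mathrm{negl}}

\title{Water from $k$ Rocks: Efficient Co-Training without Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many conditionally independent views are needed to replace
labels in polynomial-time learning. Statistically, three informative views
suffice for any number $k$ of classes. Computationally, for every fixed $k$,
the answer is exactly $k$.

Given $k$ views, we reduce co-training to supervised learning. If each view has
an efficient statistical query learner with informative output, we match the
accuracy of these learners in polynomial time, with no initial weak predictor
and no assumption on the form of the hypotheses. With at least three views we
use no labels at all. For $k-1$ views we construct a prior in which every view
determines the label and is easy to learn with labels, yet the unlabeled data
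are pseudorandom if learning parity with noise is hard.

It follows that the two-view mutual information gain of Kong and Schoenebeck,
in its Pearson form, can be approximately maximized in polynomial time for
binary labels whenever the posteriors are learnable in this sense. For three
labels this fails, for every choice of divergence. The same threshold governs
the number of agents that an efficient mechanism needs in order to elicit raw
data without verification.
\end{abstract}

\section{Introduction}

In co-training, a learner observes several views of each example and wants to
predict a label that it does not observe. Blum and Mitchell~\cite{BM98} showed
that when the views are independent given the label, unlabeled data can stand
in for labels, provided that the learner starts with a weakly useful predictor.
Kong and Schoenebeck~\cite{KS18} dispensed with this starting point. They
defined an objective, the $f$-mutual information gain, whose maximizers are the
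Bayesian posterior predictors whenever two views identify them. They left open
how much time and data it takes to find a maximizer. Since the weak predictor
is what makes the method of Blum and Mitchell efficient, it remained unclear
whether an efficient learner can do without it.

As an example, take a hospital archive. For each patient it holds a scan $X_1$,
a blood panel $X_2$, and perhaps further records $X_3,\dots,X_m$. It does not
say which of $k$ diseases $Y$ the patient had. For each kind of record we own a
training algorithm that would work well if we had the diagnoses.

\medskip
(*Learning) \emph{If each view can be learned efficiently with labels, can the
views together be learned efficiently without labels?}
\medskip

The records may belong to different parties, who could save effort by sending
fabricated ones. This gives a second question.

\medskip
(**Mechanism design) \emph{Can an efficient mechanism, knowing neither the
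labels nor the prior, reward the parties for sending their real data?}
\medskip

One might expect the number of views to be a minor matter, since three
informative views identify the model for every $k$~\cite{AMR09}. We show that
both answers depend on whether $m\ge k$.

\paragraph{Our contribution}
We model the supervised algorithms as statistical query (SQ)
learners~\cite{Kearns98}, which use the labels only through approximate
averages. Call a predictor \emph{informative} if its confusion matrix is
invertible with a polynomially bounded inverse. Let $n$ be the size parameter.

\begin{theorem*}[Informal]
Fix the number of classes $k\ge2$, and consider $m$ conditionally independent
views, each with a polynomial-time SQ learner whose output is informative.
\begin{enumerate}
\item If $m\ge k$, a polynomial-time algorithm matches the squared loss of every
one of these learners up to $\varepsilon$, from unlabeled data and
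$O(\varepsilon^{-2}\log n)$ labels. If also $m\ge3$, it needs no labels, and
its output is correct up to renaming the classes.
\item If $m\le k-1$ and learning parity with noise is hard, there are such
views on which no polynomial-time algorithm has accuracy $1/k+\Omega(1)$, even
with $o(n)$ labels. In these instances each view determines the label.
\end{enumerate}
\end{theorem*}

\begin{description}
\item[Learning] The two parts are Theorems~\ref{thm:main} and~\ref{thm:hard}.
The first is a black-box reduction. It allows soft labels, adaptive learners,
learners tailored to a family of distributions, and misspecified hypothesis
classes. To our knowledge it is the first general polynomial-time reduction
from co-training without a weak predictor to supervised learning, even for
$k=2$. The second also holds in an unconditional form for SQ algorithms. The
running time has exponent $O(k^2)$, and we show under the same hardness
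assumption that it cannot be made polynomial in $k$.

\item[Mechanism design] With $k$ agents whose posteriors are learnable and
informative, a polynomial-time mechanism makes truthful reporting of raw data
an approximate equilibrium with nearly the highest possible payment. With
$k-1$ agents, no efficient mechanism can always tell real data from noise
(Theorem~\ref{thm:mech}).
\end{description}

\paragraph{Technical contribution}
To a function $\phi$ of one view we attach its \emph{profile}
$(\E[\phi\mid Y=y])_y\in\R^k$. An SQ learner asks for profiles. Unlabeled data
reveal the inner products between profiles that come from different views. We
run all the learners on pseudo-labels, and we keep every function that they ask
about, including in runs that fail. The functions collected for one view
supply pseudo-labels for the others.

A learner can be stuck only if it asks about a direction of $\R^k$ that is
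nearly orthogonal to everything collected for the other views. The stuck
directions of different learners are therefore nearly orthogonal to each other,
and also to the constant vector. There is room for only $k-1$ of them. So among
$k$ learners one is always able to move. It either finishes correctly or asks a
question that doubles a bounded volume.

The lower bound realizes $k-1$ stuck directions. The label is the position of
the first success among $k-1$ independent coins. These coins are independent
both with and without conditioning on the label. Each view masks a bit of a
secret key with its own coin and encrypts the label under that key. Labels
remove the masks, but the other views do not.

\subsection{Applications}

For binary labels, any two concept classes with efficient SQ learners can be
co-trained from unlabeled data and a single labeled example
(Corollary~\ref{cor:binary}). This covers decision lists~\cite{Kearns98} and
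linear separators~\cite{BFKV98}, and the two views may use different classes.

Gradient descent on a neural network is an SQ learner whenever it tolerates
inverse-polynomial errors in its gradients; see~\cite{AKMSS21} for the precise
relation. Our reduction applies to any such supervised guarantee with
informative output, without an analysis of a contrastive loss.

The threshold also separates two uses of paired data. Two identically
distributed views, as in an idealized model of data augmentation, are enough
for our reduction for every fixed $k$ (Remark~\ref{rem:same}). Two different
modalities need not be enough once $k=3$.

\subsection{Related work}

\paragraph{Learning}
The analyses of Blum and Mitchell~\cite{BM98} and of Balcan, Blum and
Yang~\cite{BBY04} start from a predictor that is already useful. The closest
predecessor of our upper bound is due to Balcan and Blum~\cite{BB10}. They
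co-train binary linear separators from one labeled example, by showing that a
random halfspace is weakly useful after preprocessing. Blum and
Mansour~\cite{BM17} treat linear separators with a margin under a weaker
assumption than conditional independence. Both arguments use the geometry of
halfspaces.

Moment methods learn from three views when given features already have full
rank~\cite{AHK12}. Steinhardt and Liang~\cite{SL16} use them to estimate risks
without labels, and to learn from a seed model of full rank. Our
Lemma~\ref{lem:eval} is a variant of their risk estimator. The new part of our
algorithm finds such features, and the lower bound shows that finding them can
be the whole difficulty. Later work on mutual information
objectives~\cite{CXKW19,LM25} describes their maximizers and near-maximizers,
without a general efficient method for reaching them.

Lu~\cite{Lu24} and Karchmer~\cite{Karchmer24} give \emph{supervised} problems
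that are hard from one modality and easy from two. Karchmer's construction, like
ours, uses noisy parities and exposes one indexed bit of a secret per example.
In our setting each modality alone is easy with labels. Diakonikolas, Ma, Ren
and Tzamos~\cite{DMRT25} show that singular label noise makes three-class linear
classification SQ-hard. Singular noise is also the obstacle here: a feature of
another view is a noisy label whose noise matrix may be singular.

We use several known ideas. An SQ learner that makes progress must ask a query
correlated with its target~\cite{BFJKMR94,BF02}. Noisy labels can be made
unbiased by a linear correction~\cite{NDRT13}. The volume-doubling argument
comes from barycentric spanners~\cite{AK08}. Applebaum, Cash, Peikert and
Sahai~\cite{ACPS09} showed how to encrypt affine functions of a noisy parity's
own secret. We combine this with a randomized encoding~\cite{IK00}, in the
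manner of Applebaum~\cite{App11}.

\paragraph{Mechanism design}
Kong and Schoenebeck~\cite{KS19} proposed paying agents the mutual information
between their reports, and suggested in~\cite{KS18} that their gain could
estimate it for complex reports. Schoenebeck and Yu~\cite{SY21} reduce
mechanism design to learning a scoring function. Our mechanism follows this
plan. What we add is a determination of when the learning step can be efficient.

\section{Preliminaries}

We write $[k]=\{1,\dots,k\}$, $\Delta_k$ for the probability vectors on $[k]$,
and $e_y$ for the $y$th standard basis vector. A \emph{predictor} for a view
maps its values to $\Delta_k$. A quantity is \emph{negligible}, written
$\negl(n)$, if it is $n^{-\omega(1)}$.

\subsection{$f$-mutual information gain}

For two random variables $X_1,X_2$, let $\E$ and $\E_\otimes$ denote expectation
under their joint law and under the product of their marginals. Let $K$ be the
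density of the former with respect to the latter. For convex $f$ with $f(1)=0$,
put $MI^f=\E_\otimes f(K)$. Given predictors $h,h'$ and a positive
$\rho\in\Delta_k$, set
\[
\widehat K(x_1,x_2)=\sum_y\frac{h_y(x_1)\,h'_y(x_2)}{\rho_y}.
\]
The gain of~\cite{KS18} is $MIG^f=\E R-\E_\otimes f^\star(R)$, where
$R=f'(\widehat K)$ is the reward function and $f^\star$ is the convex conjugate.
We drop the superscript for the Pearson choice $f(u)=(u-1)^2$. In that case
\begin{equation}\label{eq:pearson}
MIG=2\E\widehat K-\E_\otimes\widehat K^2-1=MI-\E_\otimes(\widehat K-K)^2 .
\end{equation}
If $X_1,X_2$ are independent given $Y$, then Bayes' rule gives $\widehat K=K$
when $h,h'$ are the posteriors of $Y$ and $\rho$ is its prior.

\subsection{Statistical query learners}

\begin{definition}[Learner]
A $(q,\tau)$-learner for a view $X$, where $0<\tau\le1$, may use random bits and
unlabeled samples of $X$. We call these its \emph{coins}. It accesses the label
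only through at most $q$ adaptive queries. A query is a function $\phi$ with
values in $[-1,1]$, and $a\in\R^k$ is a \emph{valid} answer if
\[
\big|a_y-\E[\phi(X)\one\{Y=y\}]\big|\le\tau\qquad\text{for all }y .
\]
The learner outputs a predictor. It \emph{learns} a set $\cG$ of predictors if,
against every rule that gives valid answers as a function of the queries so far,
its output lies in $\cG$ with probability at least $2/3$.
\end{definition}

The usual queries $\phi(x,y)$ reduce to these at the cost of a factor $k$ in $q$
and $\tau$. We let $t$ bound the length of a view, the running time of a
learner, and the time to evaluate its queries and output. By clocking and
clipping, we assume that a learner obeys these bounds, and returns some
predictor, even when its answers are invalid.

\subsection{Learning parity with noise}

\begin{assumption}[LPN~\cite{BFKL93}]\label{as:lpn}
There is a constant $\nu\in(0,1/2)$ for which no probabilistic polynomial-time
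algorithm distinguishes the following two oracles with non-negligible advantage.
The first fixes a uniform $s\in\{0,1\}^n$ and returns independent pairs
$(a,\,a\cdot s\oplus\xi)$, with $a$ uniform and $\xi\sim\mathrm{Bernoulli}(\nu)$.
The second returns independent uniform elements of $\{0,1\}^{n+1}$.
\end{assumption}

This assumption shows that we must restrict the learners in some way. If
$X_1=a$, $Y=a\cdot s$ and $X_2=Y\oplus\xi$, then both views are easy to learn
from labeled examples, the first by Gaussian elimination. But co-training them
is the LPN problem.

\section{General Model and Assumptions}

A \emph{prior} is a joint law of a label $Y\in[k]$ and views $X_1,\dots,X_m$
with values in finite, possibly exponentially large, sets. Here $k\ge2$ and
$r_y=\Pr[Y=y]>0$. The prior is unknown. An unlabeled example is a sample of
$(X_1,\dots,X_m)$.

\begin{assumption}[Conditional independence]
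The views $X_1,\dots,X_m$ are mutually independent given $Y$.
\end{assumption}

\subsection{Profiles}

The \emph{profile} of a real function $\phi$ of the views is the vector
$\bar\phi\in\R^k$ with $\bar\phi(y)=\E[\phi\mid Y=y]$. We give $\R^k$ the inner
product $\ip uv=\sum_y r_yu(y)v(y)$ and its norm $\|\cdot\|$. Then
$\|\bar\phi\|\le\max|\phi|$ and $\|e_y\|\le1$, and the constant function $1$ has
a profile of norm one. If $\phi$ depends only on $X_i$ and $z$ depends only on
the other views, then
\begin{equation}\label{eq:profile}
\E[\phi\,\one\{Y=y\}]=\ip{\bar\phi}{e_y},\qquad
\E[\phi\,z]=\ip{\bar\phi}{\bar z}.
\end{equation}
A learner asks for the first quantity. We can estimate the second.

\subsection{Predictors}

Let $p_i(x)=(\Pr[Y=y\mid X_i=x])_y$ be the Bayesian posterior predictor. For a
permutation $\pi$ of $[k]$ and a predictor $h$ for view $i$, define
\[
\Risk_\pi(h)=\E\|h(X_i)-e_{\pi(Y)}\|_2^2,
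\]
where $\|\cdot\|_2$ is the ordinary Euclidean norm. We omit $\pi$ when it is the
identity. The excess $\Risk_\pi(h)-\Risk(p_i)$ is the mean squared distance from
$h$ to the posterior of $\pi(Y)$.

\begin{definition}[Informative]
A predictor $h$ for view $i$ is $\sigma$-informative if
\[
\max_{a\in[k]}\big|\E[h_a(X_i)\,w(Y)]\big|\ge\sigma\|w\|_\infty
\qquad\text{for all }w\in\R^k .
\]
\end{definition}

This is a quantitative form of the usual full-rank condition. An exact
classifier is $(\min_y r_y)$-informative. If $h$ is $2\sigma$-informative and
$\E|h'_a-h_a|\le\sigma$ for all $a$, then $h'$ is $\sigma$-informative.

\begin{claim}\label{cl:inf}
If $h$ is $\sigma$-informative, then for each $y$ we have $r_y\ge\sigma$, and
$e_y=\sum_a\lambda_a\bar h_a$ for some $\lambda$ with $\|\lambda\|_1\le1/\sigma$.
\end{claim}

\begin{proof}
Taking $w=e_y$ gives $r_y\ge\sigma$. The matrix $J_{ay}=r_y\bar h_a(y)$
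satisfies $\|Jw\|_\infty\ge\sigma\|w\|_\infty$. Hence it is invertible, and each
row of $J^{-1}$ has $\ell_1$ norm at most $1/\sigma$. Take
$\lambda_a=r_y(J^{-1})_{ya}$.
\end{proof}

\section{Co-training: $k$ views suffice}

We first compute, for each view, a short list that contains a successful output
of its learner. We then select from the lists. Throughout this section $m\ge k$,
and $\Lrn_i$ is a $(q,\tau)$-learner for view $i$ that learns a set $\cG_i$.

\subsection{Pooled co-training}

Given $\sigma,\delta\in(0,1/2]$, put
\[
\alpha=\frac{\tau}{25k},\qquad B=\max\Big\{\frac k\alpha,\frac1\sigma\Big\},
\qquad\eta=\frac\alpha B,\qquad D=\lceil k\log_2(1/\eta)\rceil,
\qquad\Gamma=(k+1)D+2,
\]
and $\ell=\lceil\log_3(2m\Gamma/\delta)\rceil$. The algorithm keeps a
\emph{pool} $\cP_i$ of $[-1,1]$-valued functions of $X_i$ and a list $\cH_i$ of
predictors. Write $\cP_{-i}=\bigcup_{j\ne i}\cP_j$. A \emph{pseudo-label} for
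view $i$ is a combination $z=\sum_{\psi\in\cP_{-i}}\lambda_\psi\psi$ with
$\|\lambda\|_1\le B$. To \emph{prune} a set at scale $\theta$ is to scan it and
keep each element that is at distance more than $\theta$ from all those already
kept.

\paragraph{Pooled co-training}
Start with $\cP_i=\{1\}$, and with only the constant uniform predictor in
$\cH_i$. Repeat the following for $\Gamma$ rounds, for all views in parallel.

\begin{description}
\item[Correlate] On a fresh batch of unlabeled examples, compute the empirical
mean $c(\phi,\psi)$ of $\phi\psi$ for all $\phi\in\cP_i$ and $\psi\in\cP_{-i}$.
Extend $c$ linearly in its second argument. Use the distance
$\hat d_i(z,z')=\max_{\phi\in\cP_i}|c(\phi,z-z')|$.

\item[Prune] Prune $\cP_{-i}$ at scale $3\eta$, obtaining $\cN_i$. Let $\cS_i$
consist of the pseudo-labels that combine at most $k+1$ members of $\cN_i$ with
coefficients in $\frac{\alpha}{k+1}\mathbb Z$. Prune $\cS_i$ at scale $3\alpha$,
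obtaining $\cZ_i$. If $|\cN_i|$ or $|\cZ_i|$ exceeds $(3/\eta)^k$, stop and
return the current lists.

\item[Simulate] Draw $q$ more batches, and $\ell$ independent sets of coins for
$\Lrn_i$. For each set of coins and each $(z_1,\dots,z_k)\in\cZ_i^k$, run
$\Lrn_i$. Answer its $u$th query $\phi$ with the empirical means of
$\phi z_1,\dots,\phi z_k$ on batch $u$.

\item[Update] Add the outputs of these runs to $\cH_i$. Add all their queries,
and all coordinates of their outputs, to $\cP_i$.
\end{description}

Call the batches \emph{accurate} if every $c(\phi,\psi)$ is within $\eta$ of its
expectation and every empirical mean in the Simulate step is within $\alpha$ of
its expectation.

\subsection{Some learner always makes progress}

For $v\in\R^k$ define the seminorm
$|v|_i=\max_{\phi\in\cP_i}|\ip{\bar\phi}{v}|$, using the pool at the start of
the round. View $i$ is \emph{covered} in that round if for every $y$ there is a
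pseudo-label $z$ with $|e_y-\bar z|_i\le\alpha$. By~\eqref{eq:profile}, this
says that the other views can answer every question asked so far about view
$i$. The next lemma is the reason that $k$ views are enough.

\begin{lemma}[Covering]\label{lem:cover}
In every round, at least one of the views $1,\dots,k$ is covered.
\end{lemma}

\begin{proof}
Let $A_i$ be the convex hull of $\{\pm\bar\phi:\phi\in\cP_i\}$, and define
$A_{-i}$ from $\cP_{-i}$ in the same way. The profiles of the pseudo-labels for
view $i$ form the set $BA_{-i}$. If view $i$ is not covered, then for some $y$,
\[
\min_{v\in A_{-i}}\ \max_{u\in A_i}\ \ip{u}{e_y-Bv}>\alpha .
\]
By the minimax theorem and the symmetry of $A_{-i}$, there is $u_i\in A_i$ with
\begin{equation}\label{eq:stuck}
\|u_i\|\ \ge\ \ip{u_i}{e_y}\ >\ \alpha+B\max_{v\in A_{-i}}|\ip{u_i}{v}| .
\end{equation}

Suppose this happens for all $i\in[k]$. Let $u_0$ be the profile of the constant
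$1$. For $i\in[k]$ and $j\in\{0,\dots,k\}\setminus\{i\}$ we have
$u_j\in A_{-i}$ and $\|u_j\|\ge\alpha$. So~\eqref{eq:stuck} gives
\[
\frac{|\ip{u_i}{u_j}|}{\|u_i\|\,\|u_j\|}<\frac1{B\alpha}\le\frac1k .
\]
The Gram matrix of the $k+1$ vectors $u_j/\|u_j\|$ is therefore strictly
diagonally dominant, and so nonsingular. This is impossible in $\R^k$.
\end{proof}

Next we show that pruning keeps few pseudo-labels and loses little.

\begin{lemma}[Pruning]\label{lem:net}
Suppose every $c(\phi,\psi)$ is within $\eta$ of its expectation. Then
$|\cN_i|,|\cZ_i|\le(3/\eta)^k$. If view $i$ is also covered, there is
$(z_1,\dots,z_k)\in\cZ_i^k$ with
\begin{equation}\label{eq:good}
|e_y-\bar z_y|_i\le12\alpha\qquad\text{for all }y .
\end{equation}
\end{lemma}

\begin{proof}
By~\eqref{eq:profile}, $\hat d_i(z,z')$ differs from $|\bar z-\bar z'|_i$ by at
most $2\eta$ for members of $\cP_{-i}$, and by at most $2B\eta=2\alpha$ for
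pseudo-labels. In the rest of the proof we measure distances between profiles
by $|\cdot|_i$.

The members of $\cN_i$ lie in a ball of radius $1$ and are more than $\eta$
apart. The members of $\cZ_i$ lie in a ball of radius $B$ and are more than
$\alpha$ apart. The quotient of $\R^k$ by the kernel of $|\cdot|_i$ is a normed
space of dimension at most $k$. Comparing volumes there bounds both
cardinalities by $(1+2/\eta)^k$.

Take a pseudo-label within $\alpha$ of $e_y$. Each member of $\cP_{-i}$ is within
$5\eta$ of a member of $\cN_i$. Substituting these moves the profile by at most
$5\eta B=5\alpha$. By Carath\'eodory's theorem, the new profile is also that of
a combination of at most $k+1$ members of $\cN_i$ with $\ell_1$ norm at most
$B$. Rounding the coefficients toward zero gives a member of $\cS_i$ and costs
at most $\alpha$. Moving to a member of $\cZ_i$ costs at most $5\alpha$. The
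total is $12\alpha$.
\end{proof}

A tuple satisfying~\eqref{eq:good} answers old questions correctly, but it may
fail on a new one. We show that this cannot happen often. Fix an orthonormal
basis $o_1,\dots,o_k$ for $\ip\cdot\cdot$. Let $V_i$ be the largest volume of a
parallelepiped spanned by $k$ vectors from
\[
\{\bar\phi:\phi\in\cP_i\}\cup\{\eta o_1,\dots,\eta o_k\}.
\]
This quantity never decreases, and $\eta^k\le V_i\le1$. Hence it can double in
at most $D$ rounds. It is used only in the analysis.

\begin{lemma}[Progress]\label{lem:progress}
Suppose the batches are accurate. If a run of $\Lrn_i$ on a tuple
satisfying~\eqref{eq:good} receives an invalid answer, then $V_i$ at least
doubles in that round.
\end{lemma}

\begin{proof}
Suppose coordinate $y$ of the answer to $\phi$ is invalid, and put
$w=e_y-\bar z_y$. Accuracy and~\eqref{eq:profile} give
$|\ip{\bar\phi}{w}|>\tau-\alpha\ge24k\alpha$.

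Let $b_1,\dots,b_k$ attain $V_i$ at the start of the round. They form a basis,
and each satisfies $|\ip{b_j}{w}|\le12\alpha$. For a profile from the pool this
is~\eqref{eq:good}. For one of the added vectors it follows from
$\eta\|w\|\le\eta(1+B)\le2\alpha$. Writing $\bar\phi=\sum_jc_jb_j$, we get
$\sum_j|c_j|>2k$, so some $|c_j|>2$. Replacing $b_j$ by $\bar\phi$ multiplies
the volume by $|c_j|$, and the Update step puts $\phi$ in the pool.
\end{proof}

\begin{theorem}\label{thm:list}
Let $m\ge k$. Pooled co-training uses no labels, runs in time
$\poly(m,t,\log\frac1\delta)\,(k/\tau\sigma)^{O(k^2)}$, and returns lists of size
$(k/\tau\sigma)^{O(k^2)}\log\frac m\delta$. With probability at least $1-\delta$:
\begin{description}
\item[One view] $\cH_i\cap\cG_i\ne\emptyset$ for some $i\in[k]$.
\item[All views] If all members of $\cG_1,\dots,\cG_k$ are
$\sigma$-informative, then $\cH_i\cap\cG_i\ne\emptyset$ for every $i\in[m]$.
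\end{description}
\end{theorem}

\begin{proof}
\emph{Resources.} We have $1/\eta=O(k^3/(\tau\min\{\tau,\sigma\}))$. Each round
makes at most $\ell(3/\eta)^{k^2}$ runs per view, whatever the sizes of the
pools. Hence $|\cP_i|\le1+\Gamma\ell(q+k)(3/\eta)^{k^2}$ at all times. Also
$|\cS_i|\le(k/\eta)^{O(k^2)}$.

The $u$th query of any run is determined before batch $u$ is used, and
$|\phi z_y|\le B=\alpha/\eta$. By Hoeffding's inequality and a union bound,
batches of size
\[
O\big(\eta^{-2}\,(k^2\log(1/\eta)+\log(m(q+1)/\delta))\big)
\]
are all accurate with probability at least $1-\delta/2$. The bounds on time and
list size follow, and they hold on every input.

\emph{One round.} Fix a round and a view $i$, and condition on everything up to
the Simulate step. If some tuple satisfies~\eqref{eq:good}, fix the first such
tuple. Condition also on the $q$ batches. The answers now follow a fixed rule,
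independent of the learner's coins. Repair this rule by replacing each invalid
answer with the exact one. Except with probability $3^{-\ell}$, one of the
$\ell$ sets of coins makes $\Lrn_i$ output a member of $\cG_i$ against the
repaired rule. With these coins, the actual run either equals the repaired run
or receives an invalid answer.

Take a union bound over views and rounds, and apply Lemmas~\ref{lem:net}
and~\ref{lem:progress}. With probability at least $1-\delta$, the algorithm does
not stop early and the following holds:
\begin{quote}
In every round in which view $i$ is covered, either a member of $\cG_i$ is added
to $\cH_i$, or $V_i$ at least doubles.
\end{quote}

\emph{One view.} By Lemma~\ref{lem:cover}, each of the first $kD+1$ rounds has a
covered view in $[k]$. These views have at most $kD$ doublings in total. So by
then some $i\in[k]$ has obtained a predictor $h\in\cG_i$.

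\emph{All views.} The coordinates of $h$ stay in $\cP_i$. If $h$ is
$\sigma$-informative, Claim~\ref{cl:inf} and $B\ge1/\sigma$ show that every view
$j\ne i$ is covered in each of the remaining $D+1$ rounds. In one of them $V_j$
does not double, so $\cH_j$ receives a member of $\cG_j$.
\end{proof}

For fixed $k$, the batches contain
$\widetilde O\big(q/(\tau^2\min\{\tau,\sigma\}^2)\big)$ examples in total. Thus
the exponent $O(k^2)$ affects the time but not the amount of data.

\begin{remark}\label{rem:same}
Suppose $X_1$ and $X_2$ have the same law given $Y$. Then $m=2$ suffices for
every $k$, if we add each new function to both pools. Indeed $A_i=A_{-i}$,
so~\eqref{eq:stuck} would give $\alpha<\|u_i\|<1/B\le\alpha$. Both views are
therefore covered in every round, and both lists meet their target sets.
\end{remark}

\subsection{Evaluating predictors without labels}

With three views we can turn the lists into nearly unbiased labels. We search
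for functions whose profiles equal their own squares.

\begin{lemma}\label{lem:eval}
Let $0<\varepsilon\le1$. Suppose $\cH_1,\cH_2,\cH_3$ each contain a
$\sigma$-informative predictor. From unlabeled data we can find functions
$z_1,\dots,z_k$ of $X_1$ and $z'_1,\dots,z'_k$ of $X_2$, bounded by $1/\sigma$,
with the following property. With probability at least $1-\delta$ there is a
permutation $\pi$ such that, for all $y,y'$, both $\bar z_y(y')$ and
$\bar z'_y(y')$ are within $\varepsilon/10$ of $\one\{\pi(y')=y\}$. The time is
polynomial in the list sizes, $t$, $\log\frac1\delta$ and
$(k/\sigma\varepsilon)^{k^2}$.
\end{lemma}

\begin{proof}
Put $\beta=\varepsilon\sigma/(20k)$ and $\gamma=\beta\sigma/(3k)$. The
candidates are the pairs $z=\Lambda h$, $z'=\Lambda'h'$, where $h\in\cH_1$,
$h'\in\cH_2$, and $\Lambda,\Lambda'$ are $k\times k$ matrices with entries in
$\gamma\mathbb Z$ and rows of $\ell_1$ norm at most $1/\sigma$. For each
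candidate, each $y$, and each coordinate $\psi$ of a member of $\cH_3$, estimate
\begin{equation}\label{eq:tests}
\E[(z_yz'_y-z_y)\psi],\qquad\E[(z_yz'_y-z'_y)\psi],\qquad
\E\Big[\Big(\sum_az_a-1\Big)\psi\Big]
\end{equation}
and $\E z_y$. By Hoeffding's inequality we may assume that all estimates are
within $\gamma$. Return any candidate for which all estimates
of~\eqref{eq:tests} are at most $2k\gamma$ in absolute value and all estimates
of $\E z_y$ are at least $\sigma/2$. By conditional independence, the
expectations in~\eqref{eq:tests} do not change if we replace $z,z'$ by their
profiles evaluated at $Y$.

\emph{Some candidate passes.} Round the coefficients in Claim~\ref{cl:inf}
toward zero. Since $\sum_a\bar h_a=1$, the resulting $\bar z_y$ and $\bar z'_y$
are entrywise within $\gamma$ of $e_y$. The quantities in~\eqref{eq:tests} are
then at most $2\gamma$, $2\gamma$ and $k\gamma$ in absolute value, and
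$\E z_y\ge\sigma-\gamma$.

\emph{Every passing candidate is correct.} Its quantities in~\eqref{eq:tests}
are at most $3k\gamma=\beta\sigma$ in absolute value. Fix $y,y'$ and write
$u=\bar z_y(y')$, $v=\bar z'_y(y')$. The informative member of $\cH_3$ gives
\[
|u(v-1)|\le\beta,\qquad|v(u-1)|\le\beta,\qquad
\Big|\sum_a\bar z_a(y')-1\Big|\le\beta .
\]
In particular $|u-v|\le2\beta$. If $|u|\ge1/2$, then $|v-1|\le2\beta$. Otherwise
$|u-1|>1/2$, and $|v|\le2\beta$. So $u$ and $v$ are within $4\beta$ of a common
bit $\Pi_{yy'}$. Since $(4k+1)\beta<1$, the third inequality forces each column
of $\Pi$ to contain exactly one $1$. No row is zero, since the estimate of
$\E z_y$ would then be at most $4\beta+\gamma<\sigma/2$. Hence $\Pi$ is a
permutation matrix. Finally, $4\beta\le\varepsilon/10$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $m\ge k$ and $0<\varepsilon\le1$. Suppose that, for each $i$, every member
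of $\cG_i$ is $\sigma$-informative and has risk at most $\theta_i$. In time
$\poly(m,t,\log\frac1\delta)\,(k/\tau\sigma\varepsilon)^{O(k^2)}$ we can find
predictors $\hat h^1,\dots,\hat h^m$ with either of the following guarantees,
with probability at least $1-\delta$.
\begin{description}
\item[Few labels] $\Risk(\hat h^i)\le\theta_i+\varepsilon$ for all $i$, using
$O\big(\varepsilon^{-2}(k^2\log\frac{k}{\tau\sigma}+\log\frac m\delta)\big)$
labeled examples.
\item[No labels] If $m\ge3$, there is a single permutation $\pi$ such that
$\Risk_\pi(\hat h^i)\le\theta_i+\varepsilon$ for all $i$, using no labeled
examples.
\end{description}
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:list} with confidence parameter $\delta/3$. For the first
guarantee, minimize the empirical risk over each list. The loss lies in $[0,2]$,
so Hoeffding's inequality gives the stated number of labels.

For the second, apply Lemma~\ref{lem:eval} with $\delta/3$. For a predictor $h$
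for view $i\ne1$, consider the label-free quantity
\[
\E\Big[\|h(X_i)\|_2^2+1-2\sum_yh_y(X_i)z_y(X_1)\Big].
\]
By conditional independence it differs from $\Risk_\pi(h)$ by at most
$2\cdot\frac{\varepsilon}{10}\sum_y\E h_y=\varepsilon/5$. For view $1$, use $z'$
in place of $z$. Close each list under permutations of the output coordinates.
It then contains a predictor with $\Risk_\pi\le\theta_i$. Estimate the quantity
above to within $\varepsilon/4$ for all members, and choose the smallest
estimate. This loses at most $2(\varepsilon/5+\varepsilon/4)<\varepsilon$.
\end{proof}

In particular, if the learners approximate the Bayesian posterior predictors,
then so do the outputs, up to a common renaming of the classes.

\subsection{Maximizing the mutual information gain}

The only case with $m\ge k$ that the label-free guarantee omits is $k=m=2$. Two
views do not in general identify soft labels. We can still optimize the
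objective of~\cite{KS18}, and we can recover labels that the views determine.

\begin{corollary}\label{cor:mig}
Let $m\ge k$ and $0<\varepsilon\le1$. Suppose that, for each $i$, every
$h\in\cG_i$ is $\sigma$-informative and satisfies
$\E\|h-p_i\|_2^2\le\varepsilon$. Without labels, in the time of
Theorem~\ref{thm:main}, we can find for each pair of views a triple
$(h,h',\rho)$ with $\min_y\rho_y\ge\sigma/2$. With probability at least
$1-\delta$, all these triples satisfy $MIG\ge MI-27\varepsilon/\sigma^2$.
\end{corollary}

\begin{corollary}\label{cor:binary}
Let $k=m=2$, $r_1,r_2\ge r_0>0$ and $0<\varepsilon<1/6$. Suppose each $\cG_i$
consists of classifiers with error at most $\varepsilon r_0$. Without labels, in
time $\poly(t,1/\tau,1/r_0,1/\varepsilon,\log\frac1\delta)$, we can find two
classifiers that with probability at least $1-\delta$ have error at most
$3\varepsilon$, after possibly exchanging the class names in both. One labeled
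example then fixes the names with probability at least $1-3\varepsilon$.
\end{corollary}

Both follow by searching the lists. The proofs are in the appendix.

\section{Co-training: $k-1$ views do not suffice}

Fix $k\ge2$ and put $d=k-1$. We construct a prior $Q_s$ with $d$ views for each
$s\in\{0,1\}^n$. Hardness for fewer views follows by discarding some.

\subsection{The hard prior}

Let $\kappa$ be the least odd integer that is at least $\sqrt n$. For a bit $w$,
let $\Enc_s(w)$ consist of the $\kappa$ pairs
\[
(a_l,\ a_l\cdot s\oplus\xi_l\oplus w),\qquad l\in[\kappa].
\]
Here the $a_l$ are independent and uniform. The $\xi_l$ are independent
$\mathrm{Bernoulli}(\nu)$ bits, conditioned on fewer than half of them being
$1$. Given $s$, a majority vote always recovers $w$. We encrypt a string by
encrypting its bits independently.

\paragraph{The prior $Q_s$}
\begin{description}
\item[Label] For $j\in[d]$, independently draw a uniform bit $C_j$ and a bit
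$T_j$ with $\Pr[T_j=1]=2/(k-j+1)$. Let $Y$ be the first $j$ with $C_jT_j=1$, and
let $Y=k$ if there is none.

\item[Code] Given $Y$, draw $W_1,\dots,W_d\in\{0,1\}^d$ independently. If
$Y\le d$, each is uniform among the strings whose first $1$ is in position $Y$.
If $Y=k$, each is zero.

\item[Views] Draw independent uniform indices $I_j\in[n]$, and set
\[
X_j=\big(I_j,\ C_j\oplus s_{I_j},\ \Enc_s(W_j)\big).
\]
We call the middle entry the \emph{hint}.
\end{description}

Since $\Pr[C_jT_j=1]=1/(k-j+1)$, the label is uniform. Each event $\{Y=y\}$ is an
intersection of separate conditions on the independent pairs $(C_j,T_j)$. So the
$C_j$ are independent given $Y$, and hence so are the views. Let $\mathbf U$ be
the uniform law on tuples of the same format as $(X_1,\dots,X_d)$. Under
$\mathbf U$ the views are independent.

\subsection{Hardness}

Once the hints are fixed, the encrypted messages depend on $s$. We handle this
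with the following observation, which is essentially from~\cite{ACPS09}.

\begin{lemma}\label{lem:kdm}
Let $J\subseteq[n]$ and write $s=(s',s_J)$. Suppose we know $s_J$, a vector $c$
and a bit $c_0$, and we have one of the two oracles of Assumption~\ref{as:lpn}
in dimension $n-|J|$. Then we can efficiently sample a string with the following
law. If the oracle is a noisy parity with secret $s'$, it is within total
variation $2^{-\Omega(\sqrt n)}$ of $\Enc_s(c\cdot s'\oplus c_0)$. If the oracle
is uniform, it is uniform.
\end{lemma}

\begin{proof}
Repeat the following $\kappa$ times. Take a fresh pair $(a',b)$ from the oracle,
draw a uniform $a_J$, and output $a=(a'\oplus c,\,a_J)$ together with the bit
$b\oplus c_0\oplus a_J\cdot s_J$. If $b=a'\cdot s'\oplus\xi$, this bit equals
$a\cdot s\oplus\xi\oplus(c\cdot s'\oplus c_0)$, and $a$ is uniform. Omitting the
conditioning on the noise costs $2^{-\Omega(\kappa)}$ by Hoeffding's inequality.
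If $(a',b)$ is uniform, so is the output.
\end{proof}

\begin{theorem}\label{thm:hard}
The priors $Q_s$ have the following properties.
\begin{description}
\item[Easy with labels] Each view determines $Y$. Each has a polynomial-time
$(n,\frac1{2kn})$-learner, the same for all $s$, that outputs the exact
classifier.

\item[Identifiable without labels] If $k\ge3$, then $2n$ unlabeled samples of two
views determine $s$ with probability at least $1-2^{-n}$.

\item[Pseudorandom] Assume LPN and let $s$ be uniform. Polynomially many
unlabeled examples are computationally indistinguishable from samples of
$\mathbf U$.

\item[Hard with few labels] Assume LPN and let $s$ be uniform. Give a
polynomial-time algorithm unlabeled examples, $N$ labeled examples, and all views
of a test example. It predicts the test label with probability at most
\[
\frac1k+\frac{k^2(N+1)}{n}+\negl(n).
\]
\end{description}
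\end{theorem}

\begin{proof}
\emph{Easy with labels.} On view $j$, for each $i\in[n]$, query
$\phi_i=\one\{I_j=i\}(-1)^{\mathrm{hint}}$. The event $Y=j$ implies $C_j=1$, so
$\E[\phi_i\one\{Y=j\}]=-(-1)^{s_i}/(kn)$. Any valid answer reveals $s_i$. Knowing
$s$, the learner decrypts $W_j$ and reads off $Y$.

\emph{Identifiable without labels.} With the key $s$, the two views always
decode to the same label. With any other key $\tilde s$, the bits
$a_l\cdot(s\oplus\tilde s)$ are independent and uniform. So the views decrypt to
independent uniform strings, and the decoded labels agree with probability at
most $1/2$. The chance that some wrong key agrees on all $2n$ samples is at most
$2^n2^{-2n}$.

\emph{Pseudorandom.} We turn either oracle into a source of unlabeled examples.
Draw the $I_j$ and $T_j$ as in $Q_s$. Draw the hints $g_j$ independently and
uniformly, and define $C_j=g_j\oplus s_{I_j}$. For each fixed $s$, this gives the
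correct joint law of indices, hints and bits $C_j,T_j$. We do not know the
vector $S=(C_jT_j)_{j\in[d]}$, but we know it as an affine function of $s$.

Draw independent uniform lower triangular matrices $M_1,\dots,M_d$ over
$\mathbb F_2$ with ones on the diagonal, and put $W_j=M_jS$. If $S=0$, then
$W_j=0$. If the first $1$ of $S$ is in position $y$, the same is true of $W_j$.
Each later coordinate $l$ of $W_j$ contains its own uniform summand
$(M_j)_{ly}$. Thus, given everything drawn earlier, the $W_j$ have exactly the
law required by $Q_s$.

Every bit of $W_j$ is a known affine function of $s$, so we can encrypt it by
Lemma~\ref{lem:kdm} with $J=\emptyset$. A noisy parity oracle yields examples
from $Q_s$, up to negligible error. A uniform oracle yields examples from
$\mathbf U$. A distinguisher would therefore contradict LPN.

\emph{Hard with few labels.} We may assume $k^2(N+1)<n$, and hence
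$d(N+1)\le\lfloor n/2\rfloor$. First draw the indices of the labeled examples
and of the test example. Choose a set $J$ of size $\lfloor n/2\rfloor$ that
contains them, and draw $s_J$ uniformly. Use an oracle of dimension
$\lceil n/2\rceil$ for the rest of $s$.

For these $N+1$ examples we draw the bits $C_j,T_j$ and the strings $W_j$
ourselves. We compute the hints from $s_J$, and encrypt by Lemma~\ref{lem:kdm}
with $c=0$. We generate unlabeled examples as above, now using this $J$. We run
the algorithm and accept if it predicts the test label.

With a noisy parity oracle, this reproduces the real experiment up to negligible
error. With a uniform oracle, all ciphertexts and unlabeled examples are uniform
and independent of everything else. Except with probability $d^2(N+1)/n$, the
test indices are distinct and do not occur in the labeled examples. In that case
the test hints are masked by otherwise unused uniform bits of $s_J$. The
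algorithm's input is then independent of the test label, and it is correct with
probability $1/k$. By LPN, the two acceptance probabilities differ negligibly.
\end{proof}

The exact classifiers are $(1/k)$-informative. So these priors meet every
hypothesis of Theorem~\ref{thm:main} except that they have one view too few.

\begin{corollary}
Assume LPN, let $k\ge3$, and let $f$ be convex with $f(1)=0$. Suppose a
polynomial-time algorithm sees unlabeled examples from $Q_s$, for uniform $s$,
and outputs a circuit for a polynomially bounded reward function $R(x_1,x_2)$.
For every constant $c$, its gain $\E R-\E_\otimes f^\star(R)$ exceeds $n^{-c}$
with negligible probability. By contrast, the mutual information is $k-1$ for
the Pearson divergence and $\log k$ for the KL divergence.
\end{corollary}

\begin{proof}
Since $f^\star(u)\ge u-f(1)=u$, the gain is at most $\E R-\E_\otimes R$. We can
estimate this difference to within $n^{-c}/3$ from polynomially many fresh
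examples, with negligible failure probability. Under $\mathbf U$ it is zero. So
the test that the estimate exceeds $n^{-c}/2$ would otherwise distinguish $Q_s$
from $\mathbf U$. The values of the mutual information hold because $K$ equals
$k$ on pairs with the same label and $0$ on all other pairs.
\end{proof}

Two further lower bounds are proved in the appendix. The first needs no hardness
assumption. The second shows that more views cannot make the running time
polynomial in $k$.

\begin{proposition}\label{prop:sq}
Consider an algorithm that makes at most $2^{n/4}$ statistical queries of
tolerance $2^{-n/4}$ to the joint law of the views under $Q_s$. With probability
$1-2^{-\Omega(n)}$ over its coins and a uniform $s$, answering every query by its
expectation under $\mathbf U$ is valid.
\end{proposition}

\begin{proposition}\label{prop:largek}
Assume LPN, and let $m=m(n)$ be any polynomial. There is a family of priors with
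$k=2n$ equally likely classes and $m$ conditionally independent views with the
following properties. Each view has a polynomial-time SQ learner of
inverse-polynomial tolerance that outputs the exact classifier. Yet on a random
member of the family, every polynomial-time algorithm with at most $n/2-1$
labeled examples has accuracy $O(1/n)$.
\end{proposition}

\section{Data elicitation without verification}

Now agent $i$ holds view $i$ of each of $N$ independent tasks, and we ask for the
raw data. The agents need not know the prior or be able to forecast $Y$. As is
usual in multi-task peer prediction, a strategy is a randomized map from signals
to reports in the same format, applied independently to each task. Agent indices
are taken modulo $m$.

\paragraph{Co-training mechanism}
\begin{description}
\item[Report] Agent $i$ reports $\hat x_i^1,\dots,\hat x_i^N$.
\item[Learn] Apply Corollary~\ref{cor:mig}, with $\delta=\varepsilon\le1/2$, to
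the first $N-2$ tasks, where $N-2$ is the number of examples it requires. Let
$\widehat K_i$ be the function that it returns for the pair $(i,i+1)$.
\item[Payment] Pay agent $i$
\[
2\widehat K_i(\hat x_i^{N-1},\hat x_{i+1}^{N-1})
-\widehat K_i(\hat x_i^{N-1},\hat x_{i+1}^{N})^2-1 .
\]
\end{description}

\begin{theorem}\label{thm:mech}
Fix $k$.
\begin{description}
\item[$k$ agents suffice] Under the hypotheses of Corollary~\ref{cor:mig}, the
mechanism runs in polynomial time and its payments are $O(\sigma^{-2})$ in
absolute value. No strategy profile pays agent $i$ more than $MI(X_i;X_{i+1})$
in expectation. Truth-telling by all agents pays her at least
$MI(X_i;X_{i+1})-31\varepsilon/\sigma^2$. If she ignores her signals, she expects
at most $0$.

\item[$k-1$ agents do not] Assume LPN, and let the signals follow $Q_s$ for
uniform $s$. In any polynomial-time mechanism with polynomially bounded payments
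that is not given $s$, an agent changes her expected payment only negligibly by
deviating from truth-telling to uniform noise.
\end{description}
\end{theorem}

\begin{proof}
On any reports, the learning step halts within its time bound and returns
$\widehat K_i$ with values in $[0,2/\sigma]$. The last two tasks are independent
of $\widehat K_i$. By~\eqref{eq:pearson}, the expected payment is therefore at
most the mutual information between the two agents' reports. This is $0$ if agent
$i$ ignores her signals. It is at most $MI(X_i;X_{i+1})$ in all cases, by the
data processing inequality for $f$-divergences.

Under truth-telling, the gap in~\eqref{eq:pearson} is at most
$27\varepsilon/\sigma^2$ except with probability $\varepsilon$. It is always at
most $4/\sigma^2$, because $0\le K\le1/\sigma$. This gives the lower bound on the
payment.

For the second part, the truthful reports are indistinguishable from
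$\mathbf U$ by Theorem~\ref{thm:hard}. They remain so after one agent's reports
are replaced by uniform noise. Hence any efficient, polynomially bounded payment
has the same expectation in the two cases, up to a negligible term.
\end{proof}

\section{Conclusion and discussion}

For a fixed number $k$ of classes, $k$ conditionally independent informative
views can replace the labels of SQ learners in polynomial time. Under LPN, $k-1$
views cannot. With two views, the weak predictor of Blum and Mitchell is thus
unnecessary for SQ learners with binary labels. With three or more classes, no
objective can remove it efficiently in general.

Several questions remain. Our reduction enumerates pseudo-labels, and we do not
claim that it is practical or that the exponent $O(k^2)$ is optimal. It would be
useful to know when gradient ascent on a multi-view gain has the same effect.
The learners in our lower bound are designed for the family $Q_s$, and we do not
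know whether fewer views suffice for learners that work under every input
distribution. Finally, we have assumed exact conditional independence. The number
of views needed under substantial dependence is a natural next question.

\appendix
\section{Additional proofs}

\begin{proof}[Proof of Corollary~\ref{cor:mig}]
Run pooled co-training, and consider views $i\ne j$. Take a grid in $\Delta_k$
that approximates every point to within $\sigma\sqrt\varepsilon/2$ in each
coordinate. Keep the grid points with all coordinates at least $\sigma/2$. For
every such $\rho$, every $h\in\cH_i$ and every $h'\in\cH_j$, estimate $MIG$ to
within $\varepsilon/\sigma^2$. This takes polynomially many examples, since
$0\le\widehat K\le2/\sigma$. Return the triple with the largest estimate.

By Claim~\ref{cl:inf}, $r_y\ge\sigma$. So some retained $\rho$ satisfies
$|1/\rho_y-1/r_y|\le\sqrt\varepsilon/\sigma$ for all $y$. For this $\rho$, and
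for $h\in\cH_i\cap\cG_i$ and $h'\in\cH_j\cap\cG_j$, we have pointwise
\[
|\widehat K-K|\le\frac2\sigma\big(\|h-p_i\|_2+\|h'-p_j\|_2\big)
+\frac{\sqrt\varepsilon}\sigma .
\]
Hence $\E_\otimes(\widehat K-K)^2\le25\varepsilon/\sigma^2$.
Now apply~\eqref{eq:pearson}. Estimation costs at most another
$2\varepsilon/\sigma^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:binary}]
Regard a classifier as a predictor with values in $\{e_1,e_2\}$. The members of
$\cG_i$ are $(r_0/2)$-informative, because
$|\E[h_aw(Y)]|\ge r_a|w(a)|-\varepsilon r_0\|w\|_\infty$. Apply
Theorem~\ref{thm:list}, and round every listed predictor to a classifier. This
leaves the members of $\cG_i$ unchanged.

For a classifier $h$ put $\Delta(h)=\bar h_1(1)-\bar h_1(2)\in[-1,1]$. This is
one minus the sum of its two class-conditional error rates, so
$\Delta(h)\ge1-\varepsilon$ on $\cG_i$. By~\eqref{eq:profile},
\[
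\mathrm{Cov}\big(h_1(X_1),h'_1(X_2)\big)=r_1r_2\,\Delta(h)\Delta(h').
\]
Estimate these covariances to within $\varepsilon r_0/4\le\varepsilon r_1r_2/2$,
and choose the pair with the largest estimate. It satisfies
$\Delta(h)\Delta(h')\ge(1-\varepsilon)^2-\varepsilon\ge1-3\varepsilon$. So the two
factors have the same sign, and each has absolute value at least
$1-3\varepsilon$. After exchanging the names if they are negative, both
classifiers have error at most $3\varepsilon$. Choosing the names so that $h$
agrees with one labeled example fails only if the correctly named classifier errs
on that example.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sq}]
Let $F_s$ be the density of the views under $Q_s$ with respect to $\mathbf U$. An
example contains $d^2\kappa$ pairs $(a,b)$. Call the bits $b\oplus a\cdot s$ its
$s$-residuals. Under $Q_s$ the indices and hints are jointly uniform. The vectors
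$a$ are uniform and independent of the indices, hints and $s$-residuals. So $F_s$
equals $2^{d^2\kappa}$ times the conditional probability of the $s$-residuals
given the indices and hints.

Under $\mathbf U$, for $s\ne\tilde s$, the $s$-residuals and the
$\tilde s$-residuals are independent and uniform given the indices and hints.
Hence the functions $F_s-1$ are pairwise orthogonal in $L^2(\mathbf U)$. Each has
squared norm at most $2^{d^2\kappa}$. By Bessel's inequality, any query $\phi$
with $|\phi|\le1$ satisfies
\[
\sum_s\big(\E_{Q_s}\phi-\E_{\mathbf U}\phi\big)^2\le2^{d^2\kappa}.
\]
So $\E_{\mathbf U}\phi$ is an invalid answer for at most $2^{d^2\kappa+n/2}$
secrets. Fix the coins and answer every query according to $\mathbf U$. The
queries then do not depend on $s$. The fraction of secrets for which some answer
is invalid is at most $2^{d^2\kappa-n/4}=2^{-\Omega(n)}$.
\end{proof}

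\begin{proof}[Proof of Proposition~\ref{prop:largek}]
Let $Y=(I,C)$ be uniform on $[n]\times\{0,1\}$. Each view contains a fresh
encryption under $s$ of the binary representation of $Y$. It also contains a
field that independently shows $(I,C\oplus s_I)$ with probability $1/(mn)$, and is
blank otherwise.

Let $\phi_i$ be the indicator that the field shows $(i,0)$. Then
$\E[\phi_i\one\{Y=(i,b)\}]$ equals $1/(2mn^2)$ if $b=s_i$, and $0$ otherwise. So
$n$ queries of tolerance $1/(5mn^2)$ reveal $s$, and with it the exact classifier.

For hardness, follow the last part of the proof of Theorem~\ref{thm:hard}. Let
$J$ have size $\lfloor n/2\rfloor$ and contain the indices $I$ of the labeled
examples and the test example. To generate an unlabeled example, draw $I$ and a
uniform bit $g$, and define $C=g\oplus s_I$. Each field shows $(I,g)$ or is blank.
The bits of $Y$ are known affine functions of $s$, so Lemma~\ref{lem:kdm} supplies
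the ciphertexts. With probability at least $1-1/n$, all fields of the test example
are blank. In that case, with the uniform oracle, the algorithm's input is
independent of the test label. By LPN, its accuracy in the real experiment is at
most $1/n+1/(2n)+\negl(n)$.
\end{proof}

\end{document}
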